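# Sharp Rates for Nonparametric F-Score Classification with a Rare Positive Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen (2020) bounded the minimax excess F-score under Hölder, strong density and margin assumptions by a multiple of $p^{-(2+\alpha)}n^{-(1+\alpha)\beta/(2\beta+d)}$, where $p$ is a lower bound on the probability of the positive class, and left the true dependence on this probability open. For $\alpha\beta\le d$ we determine the minimax risk over the same class, jointly in $n$ and $p\in[0,1/2]$, up to constants that depend on neither. The rate has a closed form. For $\alpha>0$ and large samples, the exponent $2+\alpha$ is replaced by an explicit $\nu<1$. As $p$ decreases the rate goes through phase transitions, and it remains polynomial in $n$ even for $p=0$. It is attained, without knowledge of $p$ or $\alpha$, by a post-processing rule that adds a logarithmic size bonus to the plug-in F-score.

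**Keywords:** F-score, class imbalance, minimax rate, margin assumption, post-processing

## 1. THE PROBLEM

Let $(\mathbf X,Y)\in\mathbb R^d\times\{0,1\}$ have distribution $\mathbb P$. Write $\mathbb P_{\mathbf X}$ for the law of $\mathbf X$, $\eta(\mathbf X)=\mathbb E[Y|\mathbf X]$ for the regression function, and $\pi=\mathbb P(Y=1)$. We always assume $\pi>0$. For a fixed $b>0$, the F-score of a classifier $g:\mathbb R^d\to\{0,1\}$ and its excess score are
$$\mathrm F_b(g)=\frac{(1+b^2)\,\mathbb P(Y=1,\,g(\mathbf X)=1)}{b^2\pi+\mathbb P(g(\mathbf X)=1)},\qquad \mathcal E_b(g)=\sup_{g'}\mathrm F_b(g')-\mathrm F_b(g).$$
We observe $n$ independent copies of $(\mathbf X,Y)$ and, independently, $N\ge0$ copies of $\mathbf X$. The F-score is used mainly when $\pi$ is small, so we ask for the best achievable excess score when $\pi$ may tend to zero with $n$.

**Related works and contributions.** Consistency of plug-in rules for the F-score was established in [7, 9], and rates were obtained by Yan et al. [13]. The closest work is that of Chzhen [3]. For a $\beta$-smooth regression function, margin exponent $\alpha$ and $\pi\ge p$, it gives an upper bound of order
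$$p^{-(2+\alpha)}\,n^{-\gamma},\qquad \gamma=\frac{(1+\alpha)\beta}{2\beta+d}.$$
For $\alpha\beta\le d$ it also gives a lower bound $c(p)n^{-\gamma}$ with unspecified $c(p)$. Its conclusion poses the dependence on the class probability as an open question.

Della Vecchia [4] recently extended the post-processing analysis to linear-fractional metrics; for the F-score, the factor $\pi^{-(2+\alpha)}$ remains. The surrogate regret bounds of [6] carry a factor $1/\pi$. Vanishing class probabilities are treated by Aghbalou et al. [1], who give upper bounds for the balanced risk. Singh and Khim [11] also treat them, with upper bounds for confusion matrix measures and a lower bound for the uniform estimation of $\eta$. To our knowledge, no matching bounds in $(n,p)$ were available for the nonparametric excess F-score.

We prove that for $\alpha\beta\le d$ the minimax risk over the class of [3] has the exact order $\rho(n,p)$ given in Proposition 5. For example, if $d=2$ and $\alpha=\beta=1$, the earlier bound is $n^{-1/2}p^{-3}$, which is trivial once $p\le n^{-1/6}$. The true rate is
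$$\rho(n,p)=\begin{cases}n^{-1/2}p^{-3/4}, & n^{-2/7}\le p\le 1/2,\\ (np)^{-2/5}, & n^{-9/29}\le p\le n^{-2/7},\\ n^{-8/29}, & 0\le p\le n^{-9/29}.\end{cases}$$

Section 3 introduces a new threshold rule and proves a general bound for it, whose main term grows at most logarithmically in $1/\pi$. Section 4 contains the matching minimax bounds.

**Notation.** We write $a\vee a'$ and $a\wedge a'$ for the maximum and minimum, and $a_+=a\vee0$. The closed Euclidean ball is $\mathcal B(x,r)$, and $|T|$ is the Lebesgue measure of a set $T$. The symbols $\mathbf P,\mathbf E$ refer to the data. The constants $c,C>0$ may change from line to line. They are absolute in Section 3. Afterwards they, and $n_0$, may depend on $b$, $d$ and the parameters of the class, but never on $p$, $n$ or $N$. The symbol $\asymp$ denotes equality up to such constants.

## 2. REMINDER ON THE $\mathrm F_b$-SCORE

We identify a classifier $g$ with the set $S=\{g=1\}$ and put
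$$D(S)=b^2\pi+\mathbb P_{\mathbf X}(S),\qquad F(S)=\frac1{D(S)}\int_S\eta\,d\mathbb P_{\mathbf X}=\frac{\mathrm F_b(g)}{1+b^2}.$$

**Theorem 1** (Zhao et al. [14]; Chzhen [3, Theorem 1 and Lemma 2]). *The equation*
$$b^2\pi\theta=\mathbb E(\eta(\mathbf X)-\theta)_+\tag{1}$$
*has a unique root $\theta^*\in(0,1)$. With $S^*=\{\eta\ge\theta^*\}$, every measurable $S$ satisfies*
$$\theta^*-F(S)=\frac1{D(S)}\int_{S\triangle S^*}|\eta-\theta^*|\,d\mathbb P_{\mathbf X}.\tag{2}$$

Indeed, by (1), $D(S)(\theta^*-F(S))=\mathbb E(\eta-\theta^*)_+-\int_S(\eta-\theta^*)\,d\mathbb P_{\mathbf X}$. It follows that $F(S^*)=\theta^*$ and
$$\mathcal E_b(g)=(1+b^2)(\theta^*-F(S))\le(1+b^2)\theta^*.$$

The analysis in [3] bounds the denominator in (2) from below by $b^2\pi$. We shall compare it with $D^*=D(S^*)$, which can be much larger.

## 3. PROPOSED PROCEDURE

In this section $N\ge1$. Let $\hat\eta$ be an estimator of $\eta$ built from the labeled sample, and let $\hat\pi$ be the frequency of positive labels. With $\hat{\mathbb P}_N$ the empirical measure of the unlabeled sample, put
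$$\hat D(S)=b^2\hat\pi+\hat{\mathbb P}_N(S),\qquad \hat F(S)=\frac1{\hat D(S)}\int_S\hat\eta\,d\hat{\mathbb P}_N.$$
For a parameter $\Delta>0$, we maximize $\hat F(S)+\Delta\ln\hat D(S)$. This requires one sort.

**Algorithm 1. Threshold estimation with a size bonus**

*Input:* unlabeled sample, $\hat\eta$, $\hat\pi$, $b$, $\Delta$. If $\hat\pi=0$, return $\hat\theta=1$.

1. Sort the values of $\hat\eta$ on the unlabeled sample as $z_1\ge\dots\ge z_N$.
2. For $j=0,\dots,N$, compute $D_j=b^2\hat\pi+j/N$ and $F_j=(z_1+\dots+z_j)/(ND_j)$.
3. Choose $j$ maximizing $F_j+\Delta\ln D_j$, and return $\hat\theta=F_j-\Delta$.

The classifier $\hat g$ is the indicator of $\hat S=\{\hat\eta>\hat\theta\}$.

For $\Delta=0$ the output solves an empirical version of (1), as in [3]. The bonus is designed to offset a winner's curse, discussed for F-score thresholds in [8]: an unpenalized maximizer is drawn to small sets on which $\eta$ is overestimated. The next lemma uses Dinkelbach's linearization of a ratio [5].

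**Lemma 2.** *Let $P$ be a probability measure, $f$ a bounded measurable function, and $a,\Delta>0$. Put*
$$D_P(S)=a+P(S),\qquad F_P(S)=\frac{\int_Sf\,dP}{D_P(S)},\qquad \Psi=F_P+\Delta\ln D_P.$$
*Given $S$, let $t=F_P(S)-\Delta$ and $S'=\{f>t\}$. Then $\Psi(S')\ge\Psi(S)$, and equality implies $F_P(S')=t+\Delta$.*

**Proof.** The quantity $D_P(T)(F_P(T)-t)=\int_T(f-t)\,dP-at$ is largest at $T=S'$. So $u=(F_P(S')-t)/\Delta$ satisfies $uD_P(S')\ge D_P(S)>0$. Hence $\Psi(S')-\Psi(S)\ge\Delta(u-1-\ln u)$, which is positive unless $u=1$. □

Apply the lemma to the uniform measure on the indices of the unlabeled sample. When $\hat\pi>0$, it shows that
$$\hat S\text{ maximizes }\hat F+\Delta\ln\hat D,\qquad\text{and}\qquad\hat F(\hat S)=\hat\theta+\Delta.\tag{3}$$

### 3.1. General Analysis

No smoothness or density assumption is made here. We measure the mass near the optimal threshold by
$$m(\delta)=\mathbb E\Big[e^{-|\eta(\mathbf X)-\theta^*|/(64\delta)}\,\mathbb I\{\eta(\mathbf X)\ne\theta^*\}\Big].$$

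**Theorem 3** (Post-processing bound). *Let $\delta,\bar H>0$ be deterministic. Assume that $\hat\eta$ takes values in $[0,\bar H]$ and that*
$$\mathbf E\exp\big(|\hat\eta(x)-\eta(x)|/\delta\big)\le2\quad\text{for }\mathbb P_{\mathbf X}\text{-almost every }x.\tag{4}$$
*Put $\epsilon=\frac14(1\wedge\delta/\bar H)$. Then Algorithm 1 with $\Delta=5\delta$ satisfies*
$$\mathbf E\,\mathcal E_b(\hat g)\le C(1+b^2)\left\{\delta\ln\Big(1+\frac{m(\delta)}{D^*}\Big)+\frac1\epsilon\,e^{-c\epsilon^2\pi(n\wedge b^2N)}\right\}.\tag{5}$$

The sub-Gaussian condition imposed on $\hat\eta$ in [3, Theorem 10] implies (4), with $\delta$ of the order of the pointwise estimation rate. The first term in the braces never exceeds $\delta\ln(1+1/(b^2\pi))$. If $m(\delta)$ is of order $\delta^\alpha$, it is also at most of order $\delta^{1+\alpha}/D^*$.

**Proof.** *Step 1: sampling error.* Write $S_t=\{\hat\eta>t\}$. Let $\Omega$ be the event on which
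$$|\hat\pi-\pi|\le\epsilon\pi\quad\text{and}\quad|\hat{\mathbb P}_N(S_t)-\mathbb P_{\mathbf X}(S_t)|\le\epsilon D(S_t)\ \text{ for all }t\in\mathbb R.$$
The first inequality fails with probability at most $2e^{-n\pi\epsilon^2/3}$.

For the second, condition on the labeled sample and put $a=b^2\pi$. By the quantile transform we may write $\hat{\mathbb P}_N(S_t)=\Gamma(\mathbb P_{\mathbf X}(S_t))$, where $\Gamma(u)$ is the fraction of $N$ independent uniform variables that fall below $u$. Bernstein's inequality gives
$$\mathbf P\big(|\Gamma(u)-u|>\epsilon(a+u)/2\big)\le2e^{-cN\epsilon^2(a+u)}.$$
Take a union bound over $u=1$ and the multiples of $\epsilon a/4$ in $[0,1]$. If $N\epsilon^2a\ge1$, the total is at most $(C/\epsilon)e^{-cN\epsilon^2a}$. Otherwise this bound on a probability is trivial. Outside the union, monotonicity of $\Gamma$ gives $|\Gamma(u)-u|\le\epsilon(a+u)$ for all $u$. Since $\mathcal E_b\le1$, the second term of (5) covers $\Omega^c$.

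On $\Omega$ we have $|\hat D(S_t)-D(S_t)|\le2\epsilon D(S_t)$. The identity $\hat\eta\,\mathbb I_{S_t}=\int_0^{\bar H}\mathbb I_{S_{t\vee u}}\,du$ also gives
$$\Big|\int_{S_t}\hat\eta\,d(\hat{\mathbb P}_N-\mathbb P_{\mathbf X})\Big|\le\epsilon\bar HD(S_t).$$
Put $\tilde F(S)=\int_S\hat\eta\,d\mathbb P_{\mathbf X}/D(S)$. As $0\le\hat F\le\bar H$, we obtain
$$|\hat F(S_t)-\tilde F(S_t)|\le3\epsilon\bar H\le\delta,\qquad|\ln\hat D(S_t)-\ln D(S_t)|\le1.\tag{6}$$
By Lemma 2 with $P=\mathbb P_{\mathbf X}$, some $S_t$ has a value of $\tilde F+\Delta\ln D$ at least as large as that of $S^*$. Together with (3) and (6), this gives, on $\Omega$,
$$\tilde F(\hat S)+5\delta\ln D(\hat S)\ge\tilde F(S^*)+5\delta\ln D^*-12\delta.\tag{7}$$

*Step 2: joint control of the excess score and the denominator.* Define the functions
$$\xi=|\hat\eta-\eta|/\delta,\qquad y=|\eta-\theta^*|/\delta,\qquad z=(\theta^*-\eta)_+/\delta,$$
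and the random variables
$$Z=\frac{\theta^*-F(\hat S)}\delta,\qquad\Lambda=\ln\frac{D^*}{D(\hat S)},\qquad v=\ln\frac{b^2\pi+\int e^{\xi-z/10}\,d\mathbb P_{\mathbf X}}{D^*}.$$
Then $Z\ge0$ and $v\ge0$, and (4) gives
$$\mathbf Ee^v\le2\big(1+m(\delta)/D^*\big).\tag{8}$$
Write $\langle f\rangle_S=\int_Sf\,d\mathbb P_{\mathbf X}/D(S)$. On $\Omega$, inequality (7) implies
$$Z+5\Lambda\le\langle\xi\rangle_{\hat S}+\langle\xi\rangle_{S^*}+12.$$
The quantity $\langle f\rangle_S$ is an average in which the value $0$ has weight $b^2\pi/D(S)$. Jensen's inequality therefore gives
$$\langle f\rangle_S\le\ln\frac{b^2\pi+\int_Se^f\,d\mathbb P_{\mathbf X}}{D(S)}.$$
Take $f=\xi-z/10$. We have $z=0$ on $S^*$, and $\langle z\rangle_{\hat S}\le Z$ by (2). Hence
$$\langle\xi\rangle_{S^*}\le v,\qquad0\le\langle\xi\rangle_{\hat S}\le Z/10+v+\Lambda.$$
Thus $0.9Z+4\Lambda\le2v+12$ on $\Omega$. Using first $Z\ge0$ and then $\Lambda\ge-Z/10-v$, we get
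$$\Lambda\le v/2+3,\qquad Z\le12v+24.\tag{9}$$
By (8) and Jensen's inequality, $\mathbf E[Z\mathbb I_\Omega]\le12\ln(2+2m(\delta)/D^*)+24$. This proves (5) when $m(\delta)\ge D^*$.

*Step 3: the case $m(\delta)<D^*$.* Now $\mathbf Ee^v\le4$. On $\Omega$, relations (3), (6) and (9) give
$$|\hat\theta-\theta^*|/\delta\le6+\langle\xi\rangle_{\hat S}+Z\le15v+36.$$
So $y\le\xi+15v+36$ on $\hat S\triangle S^*$. By (2) and (9),
$$Z\le\frac{e^\Lambda}{D^*}\int y\,e^{(\xi+15v+36-y)/32}\,d\mathbb P_{\mathbf X}\le\frac C{D^*}\int_{\{y>0\}}e^{-y/64}\,e^{\xi/32}\,e^{31v/32}\,d\mathbb P_{\mathbf X}.$$
Hölder's inequality gives $\mathbf E[e^{\xi(x)/32}e^{31v/32}]\le4$ for almost every $x$. Therefore $\mathbf E[Z\mathbb I_\Omega]\le Cm(\delta)/D^*\le C\ln(1+m(\delta)/D^*)$. □

## 4. NONPARAMETRIC MINIMAX ANALYSIS

### 4.1. Minimax Setup

Fix $\beta>0$ and $\alpha\ge0$, and put
$$\kappa=\frac\beta{2\beta+d},\qquad\gamma=(1+\alpha)\kappa,\qquad\psi=n^{-\kappa},\qquad w_n=\psi\ln^2n.$$
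We take $n$ large enough that $w_n\le1$. The following assumptions are those of [3], except that we also allow $p=0$. As in [2], $k$ is the largest integer strictly smaller than $\beta$.

**Assumption 1.** The function $\eta:\mathbb R^d\to[0,1]$ is $k$ times continuously differentiable. Its Taylor polynomials $\eta_x$ of degree $k$ satisfy $|\eta(x')-\eta_x(x')|\le L\|x'-x\|^\beta$ for all $x,x'$.

**Assumption 2.** The law $\mathbb P_{\mathbf X}$ has compact support $A$, and a density with values in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$ on $A$. Moreover, $|A\cap\mathcal B(x,r)|\ge c_0|\mathcal B(x,r)|$ for all $x\in A$ and $0<r\le r_0$.

**Assumption 3.** $\pi\ge p$, where $p\in[0,1/2]$.

**Assumption 4.** $\mathbb P_{\mathbf X}(0<|\eta-\theta^*|\le t)\le C_0t^\alpha$ for all $0<t\le w_n$.

**Definition 4.** $\mathcal P_p(\alpha,\beta)$ is the class of distributions with $\pi>0$ that satisfy Assumptions 1–4.

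To describe the rate, put
$$s=\beta\wedge1,\qquad\zeta=\frac d{d+s},\qquad a_1=\frac{\zeta s}\beta,\qquad a_2=\zeta+\frac d\beta=\zeta\Big(1+\frac d\beta\Big)+a_1,$$
$$\mathsf D_p(H)=\max\{p,\ p^\zeta H^{a_1},\ H^{a_2}\},\qquad Q(H)=\frac{(H/n)^{\alpha\kappa}}{\mathsf D_p(H)},$$
and define
$$\rho(n,p)=\max_{p\vee w_n\le H\le1}(H/n)^\kappa\,\big(1\wedge Q(H)\big).\tag{10}$$
The variable $H$ represents $\max_A\eta$. A regression function of this height can be estimated with accuracy $(H/n)^\kappa$, and $\mathsf D_p(H)$ is the smallest order of $D^*$ compatible with this height.

**Proposition 5** (Closed form). *Let $\alpha\beta\le d$ and $n\ge n_0$. Put*
$$\gamma_0=\frac{\kappa a_2}{a_2-\alpha\kappa},\qquad\nu=\begin{cases}\zeta-(\gamma-a_1)\dfrac\beta{\beta+d},&\gamma\ge a_1,\\[2mm]\zeta+(a_1-\gamma)\Big(1\wedge\dfrac\beta d\Big),&\gamma<a_1.\end{cases}$$
*Then $0<\nu<1$. If $\gamma\ge a_1$, then*
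$$\rho(n,p)=\min\{n^{-\gamma}p^{-\nu},\ n^{-\gamma_0}\}.$$
*If $\gamma<a_1$, then*
$$\rho(n,p)=\min\Big\{n^{-\gamma}p^{-\nu},\ \ n^{-\gamma_0},\ \ (p^\zeta n^{a_1})^{-\kappa/(a_1-\alpha\kappa)},\ \ n^{-\gamma}p^{-\zeta}w_n^{\gamma-a_1}\Big\}.$$
*For $p=0$, the terms containing $p$ are read as $+\infty$.*

The last term reflects the window $w_n$ in Assumption 4. The proof is in Section 6. Both minimax bounds use the following properties of (10).

**Lemma 6.** *For every $\alpha\ge0$ we have $n^{-\gamma}\le\rho(n,p)\le n^{-\gamma}/p$. The maximum in (10) is attained at a point where $Q\le1$. Moreover,*
$$(H/n)^\kappa\ln(1+Q(H))\le C\rho(n,p)\quad\text{for all }H\in[p\vee w_n,1].$$

**Proof.** The first claim follows from the choice $H=1$ and from $\mathsf D_p\ge p$. The last claim is clear if $Q(H)\le1$.

Suppose $Q(H)>1$. Since $Q(1)\le1$, there is $H'\in(H,1]$ with $Q(H')=1$. The objective in (10) is larger at $H'$ than at $H$, which proves the second claim. Also $Q(H)\le(H'/H)^{a_2}$, so
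$$(H/n)^\kappa\ln(1+Q(H))\le(H'/n)^\kappa\sup_{u\ge1}u^{-\kappa}\ln(1+u^{a_2})\le C\rho(n,p).\qquad\square$$

### 4.2. Lower Bound

A lower bound requires the constants of the class to leave room for a hard family of distributions. We call them *non-degenerate* if $r_0\le1$, $\mu_{\min}\le1/3$, $\mu_{\max}\ge1$, $c_0$ is small enough in terms of $d$, and $C_0$ is large enough in terms of $b,d,\beta,L$.

**Theorem 7.** *Let $\alpha\beta\le d$ and let the constants be non-degenerate. For all $n\ge n_0$, $N\ge0$ and $p\in[0,1/2]$,*
$$\inf_{\hat g}\sup_{\mathbb P\in\mathcal P_p(\alpha,\beta)}\mathbf E\,\mathcal E_b(\hat g)\ge c\,\rho(n,p),$$
*where the infimum is over all classifiers built from the two samples.*

The proof, in Section 6, applies Assouad's method [12] to a grid of bumps, as in [2]. From [3] we borrow the pairing of opposite bumps and the use of a separate region to fix $\theta^*$. The new difficulty is to satisfy (1) while keeping the denominator in (2) of order $\mathsf D_p(H)$. For this we place a peak of $\eta$ in a corner of the support, and let $\eta$ decrease away from the bumps as fast as its smoothness allows.

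### 4.3. Upper Bound

For a distribution in the class, let $H=\max_A\eta$, attained at $x_0\in A$, and let $H_+=H\vee\psi$. We have $H\ge\pi\ge p$, and $H>\theta^*$ by (1).

We use a standard fact, which also underlies the analysis of local polynomials in [2]. If $T\subset\mathcal B(0,1)$ and $|T|\ge c_0|\mathcal B(0,1)|$, then every polynomial $f$ of degree at most $k$ satisfies
$$\int_Tf^2\ge c\,\|\mathrm{coef}(f)\|^2.\tag{11}$$
Otherwise compactness would give a nonzero polynomial $f$ and such sets $T_j$ with $\int_{T_j}f^2\to0$. This is impossible because the zero set of $f$ is null.

**Lemma 8.** *There is $c_1\in(0,r_0\wedge\frac12]$ such that, for every $u\in(0,1]$,*
$$\eta\ge(1-u)H\quad\text{on }\mathcal B(x_0,c_1u^{1/s}H^{1/\beta}).\tag{12}$$
*Moreover, $\pi\ge cH^{1+d/\beta}$ and $D^*\ge c\,\mathsf D_p(H)$.*

**Proof.** Put $\ell=r_0H^{1/\beta}$. The polynomial $y\mapsto\eta_{x_0}(x_0+\ell y)$ is bounded in absolute value by $CH$ on $\{y\in\mathcal B(0,1):x_0+\ell y\in A\}$. By (11), its coefficients are bounded by $CH$. Hence $|\eta(x_0+\ell y)-H|\le CH\|y\|^s$ for $\|y\|\le1$, which proves (12).

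Assumption 2 now gives $\mathbb P_{\mathbf X}(\eta\ge(1-u)H)\ge cu^{d/s}H^{d/\beta}$. The choice $u=1/2$ yields the bound on $\pi$.

Next take $u=1-\theta^*/H$. Equation (1) gives $b^2\pi(1-u)H\le uH\,\mathbb P_{\mathbf X}(S^*)$, that is, $u\ge b^2\pi/D^*$. Therefore
$$D^*\ge\mathbb P_{\mathbf X}(S^*)\ge c\,(\pi/D^*)^{d/s}H^{d/\beta},$$
and so $D^*\ge c\pi^\zeta H^{a_1}$. Combine this with $D^*\ge b^2\pi$ and $\pi\ge p\vee cH^{1+d/\beta}$. □

We now define the classifier. Take three disjoint parts of the labeled sample, each of size $n'=\lfloor n/3\rfloor$.

1. *Height.* Partition $\mathbb R^d$ into half-open cubes of side $h_0=n^{-1/(2\beta+d)}$. Let $G$ be the largest number of positive examples from the first part that fall in one cube. Put
$$\hat H=1\wedge\Big(\psi\vee\frac{C_1G}{n'h_0^d}\Big).$$
2. *Regression.* On the second part, compute $\hat\pi$ and the local polynomial estimator of degree $k$ with kernel $\mathbb I_{\mathcal B(0,1)}$ and bandwidth $(\hat H/n)^{1/(2\beta+d)}$. Set this estimator to zero where its design matrix is singular, and clip it to $[0,\hat H]$. Call the result $\hat\eta$.
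3. *Threshold.* Add the features of the third part to the unlabeled sample. Run Algorithm 1 with $\Delta=5\delta$, where $\delta=C_2(\hat H/n)^\kappa$.

The idea of using a smaller bandwidth for a smaller target function appears in density estimation in [10]. The constants $C_1,C_2$ come from the next lemma, proved in Section 6. They depend only on $d$ and the constants in Assumptions 1 and 2. Thus the classifier does not use $p$, $\alpha$ or $C_0$.

**Lemma 9.** *For suitable $C_1,C_2$ and all $n\ge n_0$:*

*(i) $H_+\le\hat H\le CH_+$ with probability at least $1-Cne^{-cn^\kappa}$;*

*(ii) conditionally on the first part, whenever $\hat H\ge H_+$, the estimator $\hat\eta$ satisfies (4) with $\delta=C_2(\hat H/n)^\kappa$.*

**Theorem 10.** *Let $n\ge n_0$, $N\ge0$ and $p\in[0,1/2]$. Assume that $\alpha\beta\le d$ or that $p\ge n^{\kappa-1}$. Then the classifier above satisfies*
$$\sup_{\mathbb P\in\mathcal P_p(\alpha,\beta)}\mathbf E\,\mathcal E_b(\hat g)\le C\rho(n,p).$$

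In the excluded case, $p^{-(2+\alpha)}n^{-\gamma}>1$. So the theorem covers the whole range in which the bound of [3, Theorem 10] is informative.

**Proof.** By Lemma 6, terms of order $n^{-\gamma}$ may be discarded. If $\alpha>0$ and $H<w_n$, then Assumption 4 with $t=\theta^*$ gives $\mathbb P_{\mathbf X}(\eta<\theta^*)\le C_0w_n^\alpha\le1/2$ for $n\ge n_0$. Hence
$$\alpha>0\text{ and }H<w_n\quad\Longrightarrow\quad D^*\ge1/2\text{ and }\theta^*\le2\pi.\tag{13}$$

*Two trivial cases.* If $H<\psi$ and $\alpha=0$, then $\theta^*<\psi=n^{-\gamma}$. If $H<\psi$, $\alpha>0$ and $\pi<n^{\kappa-1}$, our hypothesis forces $\alpha\beta\le d$. Then $\gamma\le1-\kappa$, and (13) gives $\theta^*\le2n^{-\gamma}$. In both cases the bound $\mathcal E_b\le(1+b^2)\theta^*$ suffices. We exclude these cases from now on.

Condition on the first part of the sample, and assume that the event of Lemma 9(i) holds. Its complement contributes at most $Cn^{-\gamma}$. Theorem 3 applies with $\bar H=\hat H$ and both sample sizes at least $n'$. Here
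$$\delta\asymp(H_+/n)^\kappa,\qquad\epsilon\asymp(H_+/n)^\kappa/H_+\ge\psi.$$

*The second term of (5).* If $H\ge\psi$, Lemma 8 and the identity $\kappa(1+d/\beta)=1-\kappa$ give
$$n\pi\epsilon^2\ge c\,(nH^{1+d/\beta})^{1-2\kappa}\ge cn^{\kappa(1-2\kappa)}.$$
If $H<\psi$, then $\pi\ge n^{\kappa-1}$ and $\epsilon\asymp n^{-\kappa^2}$, so the same final bound holds. Since $\kappa<1/2$, the second term of (5) is at most $Cn^{-\gamma}$.

*The first term of (5).* We have $c\psi^2\le\delta\le C\psi$, so Assumption 4 gives
$$m(\delta)=\int_0^\infty e^{-u}\,\mathbb P_{\mathbf X}(0<|\eta-\theta^*|\le64\delta u)\,du\le C\delta^\alpha+e^{-c\ln^2n}\le C\delta^\alpha.$$
There are three cases.

- If $H\ge w_n$, Lemmas 8 and 6 bound the first term by $C(H/n)^\kappa\ln(1+Q(H))\le C\rho(n,p)$.
- If $H<w_n$ and $\alpha>0$, then (13) bounds it by $C\delta^{1+\alpha}\le Cn^{-\gamma}$.
- If $\psi\le H<w_n$ and $\alpha=0$, then $D^*\ge c\psi^{a_2}$. The term is at most $C\psi w_n^\kappa\ln n\le Cn^{-\gamma}$. □

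Theorems 7 and 10 together give the main result.

**Corollary 11.** *Let $\alpha\beta\le d$ and let the constants be non-degenerate. Uniformly over $n\ge n_0$, $N\ge0$ and $p\in[0,1/2]$,*
$$\inf_{\hat g}\sup_{\mathbb P\in\mathcal P_p(\alpha,\beta)}\mathbf E\,\mathcal E_b(\hat g)\asymp\rho(n,p).$$

For $\alpha>0$, fixed $p>0$ and large $n$, the rate is $n^{-\gamma}p^{-\nu}$. For $\alpha=0$ it is $n^{-\kappa}$, whatever the value of $p$. Without Assumption 3 it is $n^{-\gamma_0}$, and $\kappa<\gamma_0<\gamma$ when $\alpha>0$. Uniform convergence at $p=0$ is possible because, by Lemma 8, smoothness forces the optimal score itself to be small when $\pi$ is very small. Additional unlabeled data do not change the rate in any regime.

## 5. CONCLUSION

We have determined how the minimax excess F-score depends on the lower bound $p$ on the class probability. This answers the question of [3] for the nonparametric class considered there, in the full range $\alpha\beta\le d$ of its lower bound. The same rate holds for the Jaccard index, which equals $\mathrm F_1/(2-\mathrm F_1)$ and is therefore a bi-Lipschitz increasing function of $\mathrm F_1$. We do not claim optimality for $\alpha\beta>d$. Adaptation to $\beta$ and the sharp dependence on $b$ and $L$ are not addressed here.

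## 6. OMITTED PROOFS

**Proof of Proposition 5.** The objective in (10) is the minimum of
$$g_1=(H/n)^\kappa,\qquad g_2=\frac{(H/n)^\gamma}p,\qquad g_3=\frac{(H/n)^\gamma}{p^\zeta H^{a_1}},\qquad g_4=\frac{(H/n)^\gamma}{H^{a_2}}.$$
The functions $g_1,g_2$ increase. The function $g_4$ decreases, because $\gamma<1/2+d/\beta\le a_2$. Put $H_0=n^{-\alpha\kappa/(a_2-\alpha\kappa)}$ and $H_2=p^{\beta/(\beta+d)}$. Then
$$g_4\le g_1\iff H\ge H_0,\qquad g_4\le g_3\iff H\ge H_2,\qquad g_3\le g_2\iff H\ge p^{\beta/d}.$$
Also $g_4(H_0)=n^{-\gamma_0}$ and $H_2\ge p\vee p^{\beta/d}$. Since $\alpha\le d/\beta$ and $\alpha\kappa\le d/(2\beta+d)<\zeta$, we have $\alpha<a_2-\alpha\kappa$. Hence $w_n\le H_0\le1$ for $n\ge n_0$. This settles the case $p=0$, so let $p>0$.

If $\gamma\ge a_1$, then $g_3$ is nondecreasing and the maximum equals $g_4(H_0\vee H_2)$. This is the first formula. In this case $\nu=(a_2-\gamma)\beta/(\beta+d)\in(0,\zeta]$.

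If $\gamma<a_1$, then $g_3$ decreases. Let $H_1$ solve $g_1=g_3$, and put $H_3=\max\{H_1,p^{\beta/d},p,w_n\}$. By monotonicity, the objective is at most $g_4(H_0)\wedge g_3(H_3)$ on $[p\vee w_n,1]$. If $H_0\ge H_2$, it takes the value $g_4(H_0)$ at $H_0$. If $H_0<H_2$, then $g_3(H_2)=g_4(H_2)\le g_1(H_2)$. So $H_3\le H_2$, and the objective takes the value $g_3(H_3)$ at $H_3$.

Thus $\rho(n,p)=g_4(H_0)\wedge g_3(H_3)$, which is the second formula. In this case $\zeta<\nu\le1-\gamma\beta/d$. □

**Proof of Lemma 9.** (i) Note that $nh_0^d\psi=n^\kappa$. The count in a cube $T$ is binomial with mean $\lambda_T\le\mu_{\max}n'h_0^dH$, and $\sum_T\lambda_T\le n$. Put $j=\lceil2e\mu_{\max}n'h_0^dH_+\rceil\ge cn^\kappa$. Then
$$\mathbf P(G\ge j)\le\sum_T(e\lambda_T/j)^j\le2en\,2^{-j}.$$
This gives the upper bound on $\hat H$.

The lower bound needs proof only when $H\ge\psi$. Then (12) gives $\eta\ge H/2$ on a ball $\mathcal B(x_0,ch_0)$ that meets at most $2^d$ cubes. One of these cubes has $\lambda_T\ge cn'h_0^dH$. By Chernoff's inequality, its count is at least $\lambda_T/2$ with probability at least $1-e^{-cn^\kappa}$. It remains to take $C_1$ large.

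(ii) We follow the proof of [2, Theorem 3.2], keeping track of the variance. Let $h$ be the bandwidth and $\delta_0=h^\beta$. Then $\delta_0\le\psi\le\hat H$, $nh^d=\hat H/\delta_0^2$, and $h\le r_0$ for $n\ge n_0$.

Fix $x\in A$. Let $U_i$ be the vector of monomials of degree at most $k$ in $(\mathbf X_i-x)/h$, multiplied by $\mathbb I\{\|\mathbf X_i-x\|\le h\}$. Summing over the second part, put
$$B=\frac1{n'h^d}\sum_iU_iU_i^\top,\qquad W=\frac1{n'h^d}\sum_iU_i\big(Y_i-\eta_x(\mathbf X_i)\big).$$
By (11), the smallest eigenvalue of $\mathbf EB$ is at least $c$. Bernstein's inequality, applied to each entry, shows that the smallest eigenvalue of $B$ is at least $c/2$ outside an event of probability $Ce^{-cnh^d}$. In that case $|\hat\eta(x)-\eta(x)|\le C\|W\|$, because least squares reproduces polynomials and clipping cannot increase the error.

Each coordinate of $W$ is an average of $n'$ independent variables bounded by $Ch^{-d}$. Their mean is at most $C\delta_0$ in absolute value. Their second moment is at most $Ch^{-d}(H+\delta_0^2)\le Ch^{-d}\hat H$. For $C\delta_0\le t\le\hat H$, Bernstein's inequality therefore gives
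$$\mathbf P\big(|\hat\eta(x)-\eta(x)|>t\big)\le Ce^{-cnh^dt^2/\hat H}+Ce^{-cnh^d}\le Ce^{-ct^2/\delta_0^2}.$$
The final bound extends to smaller $t$ by enlarging $C$, and the probability is zero for $t>\hat H$. Integrating gives (4) with $\delta=C_2\delta_0$. □

**Proof of Theorem 7.** We fix, in this order, a small $c_2\le1$, a large $K\ge1$, a small $c_3\le1$ and a large $M$. All four depend only on $b,d,\beta,L$. In Steps 1–5, the constants $c,C$ do not depend on these four. The constants $c',C'$ may depend on $c_2,K,c_3$, but not on $M$. Take $n_0$ so large that $w_n\le M^{-2}$. Until Step 6, assume $p\le M^{-2}$.

*Step 1: scales.* By Lemma 6, there is a maximizer $H_*$ in (10) with $Q(H_*)\le1$. Let $H$ be the point of $[M(p\vee w_n),1/M]$ nearest to $H_*$. Then $1/M\le H/H_*\le M$. Write $\mathsf D=\mathsf D_p(H)$, which is within a factor $M^{a_2}$ of $\mathsf D_p(H_*)$.

Put $\delta=c_M(H_*/n)^\kappa$ and $\mu=c_M^{d/\beta}(H_*/n)^{\alpha\kappa}$, where $c_M\le1$ is small in terms of $M$. Since $\alpha\le d/\beta$,
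$$\delta\le(H/n)^\kappa\le w_n\le H/M,\qquad\delta^{d/\beta}\le\mu\le\delta^\alpha\wedge\mathsf D.\tag{14}$$
Also $\delta\mu/\mathsf D\ge c_M^{1+d/\beta}M^{-a_2}\rho(n,p)$. So it suffices to prove a lower bound of order $\delta\mu/\mathsf D$.

Put $q=p\vee H^{1+d/\beta}$ and $V=q\vee H^{d/\beta}$. We have $\mathsf D=q\vee q^\zeta(H^{d/\beta})^{1-\zeta}$. Hence either $q=\mathsf D=V$, or $q<\mathsf D<V=H^{d/\beta}$. In both cases
$$\mathsf D(\mathsf D/V)^{s/d}=q,\qquad HV\le q,\qquad\delta\mathsf D\le Hq.\tag{15}$$
The last inequality follows from $\delta\le H$ in the first case. In the second, it follows from $\delta\le\mathsf D^{\beta/d}=H(\mathsf D/V)^{\beta/d}\le H(\mathsf D/V)^{s/d}$.

Define
$$\theta=c_2H,\qquad r=K\mathsf D^{1/d},\qquad\ell_1=8KV^{1/d},\qquad\ell_2=8KH^{1/\beta},$$
$$h=\delta^{1/\beta},\qquad R=2h\lceil\mu^{1/d}/h\rceil.$$
Then $2\mu^{1/d}\le R\le4\mu^{1/d}$ and $\max\{8r,\ell_2,R\}\le\ell_1$. As $M\to\infty$, these lengths and the numbers $\theta$, $q/H$ and $\delta/H$ tend to zero, uniformly in $n$ and $p$.

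*Step 2: the distributions.* By the $C^\beta$ norm of a function we mean the sum of the sup norms of its derivatives of order at most $k$ and the $(\beta-k)$-Hölder seminorms of its derivatives of order $k$.

Fix $u_1,u_2:\mathbb R\to[0,2]$ of finite $C^\beta$ norm, nonincreasing on $[0,\infty)$ and zero on $[1,\infty)$, such that
$$u_1(t)=1-t^s\ \text{ on }[0,\tfrac12],\qquad u_2(t)=1-t_+^\beta\ \text{ on }(-\infty,\tfrac12].$$
Fix also a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. Write $\sigma(x)=x_1+\dots+x_d$.

Divide $[0,R]^d$ into cells of side $h$. Their number is even, so we can group them in pairs, with centers $z_j,z_j'$. The *core* of a cell is the concentric closed cube of side $h/2$. Let $\mathcal C$ be the union of the cores. For a vector of signs $\omega$, put
$$\Phi_\omega(x)=c_3\delta\sum_j\omega_j\Big[\varphi\Big(\frac{x-z_j}h\Big)-\varphi\Big(\frac{x-z_j'}h\Big)\Big].$$
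We use three blocks:
$$\begin{aligned}A_1&=\{x\in[0,1]^d:\sigma\notin(r,3r)\},&f_1&=\theta\,u_1(\sigma/\ell_1)/u_1(2r/\ell_1),\\A_2&=\mathcal C\cup\{x\in[0,1]^d:\sigma\ge2dR\},&f_2&=\theta\,u_2\big((\sigma-dR)/\ell_2\big)+\Phi_\omega,\\A_3&=[0,1]^d,&f_3&=\tau.\end{aligned}$$
The number $\tau\in[0,\theta/2]$ is chosen in Step 3.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $[0,1]^d$, and supported in $(-1,2)^d$. With $e_1$ the first basis vector, set
$$\eta_\omega(x)=\sum_{i=1}^3(\chi f_i)(x-3ie_1),\qquad A=\bigcup_{i=1}^3(A_i+3ie_1).$$
Let $\mathbb P_{\mathbf X}$ be uniform on $A$, and note that $1\le|A|\le3$. Below we describe each block in its untranslated coordinates.

On the *cap* $A_1\cap\{\sigma\le r\}$ we have $f_1-\theta\asymp\theta(r/\ell_1)^s$. On the rest of $A_1$, the number $\sigma'=\sigma\wedge(\ell_1/2)$ is at least $3r$, so
$$\theta-f_1\ge\theta\big[(\sigma'/\ell_1)^s-(2r/\ell_1)^s\big]\ge c\theta(\sigma'/\ell_1)^s.$$
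On $\mathcal C$ we have $f_2=\theta\pm c_3\delta$. On $A_2\setminus\mathcal C$ we have $\theta-f_2\ge2^{-\beta}\theta(1\wedge\sigma/\ell_2)^\beta$. Either $r=\ell_1/8$ or $\ell_1=\ell_2$, and $s\le\beta$. Consequently,
$$|\eta_\omega-\theta|\ge c'(\sigma^\beta\wedge H)\quad\text{on }A_1\text{ and on }A_2\setminus\mathcal C.\tag{16}$$

*Step 3: the threshold and the class probability.* Put
$$I=\sum_{i=1}^2\int_{A_i}(f_i-\theta)_+,\qquad J=\sum_{i=1}^2\int_{A_i}f_i.$$
Because the bumps are paired, neither quantity depends on $\omega$. Only the cap and the cores contribute to $I$. By (15), the cap contributes an amount of order $\theta r^d(r/\ell_1)^s\asymp K^d\theta q$, and the cores contribute at most $2^d\delta\mu\le2^dHq$. Thus
$$cK^dq\le\frac I{b^2\theta}\le C'q,\qquad J\le C\theta\ell_1^d\le Cc_2K^dq.$$
Choose $c_2$ so small that $\tau:=I/(b^2\theta)-J$ is nonnegative. For $M$ large, $\tau\le C'q\le\theta/2$.

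With this choice, $b^2\theta\int_A\eta_\omega=I=\int_A(\eta_\omega-\theta)_+$. Hence $\theta^*=\theta$ for every $\omega$. Moreover $\pi=I/(b^2\theta|A|)$, so for $K$ large
$$p\le q\le\pi\le C'q.$$

*Step 4: the remaining assumptions.* The $C^\beta$ norm of $\eta_\omega$ is at most
$$C(\theta\ell_2^{-\beta}+c_3\delta h^{-\beta}+\tau)\le C(K^{-\beta}+c_3+1/M).$$
For $M$ large, $\eta_\omega$ takes values in $[0,1]$. So Assumption 1 holds for suitable $K,c_3,M$.

The density lies in $[1/3,1]$. To check the regularity of $A$, take $M$ so large that $3r\vee2dR\le1/2$. Then $A$ is a union of convex pieces: the cap, the cores, the outer parts of $A_1$ and $A_2$, and $A_3$. Each piece $T$ satisfies $|T|\ge c_d(\operatorname{diam}T)^d$, where $c_d,C_d$ denote constants depending only on $d$. Let $x\in T$ and $t\le1$.

- If $t\le C_d\operatorname{diam}T$, a homothety centered at $x$ gives $|T\cap\mathcal B(x,t)|\ge c_dt^d$.
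- If $T$ is a core and $2\sqrt d\,h\le t\le C_dR$, then $\mathcal B(x,t)$ contains every cell that meets $\mathcal B(x,t/2)$. Hence $|\mathcal C\cap\mathcal B(x,t)|\ge2^{-d}|[0,R]^d\cap\mathcal B(x,t/2)|\ge c_dt^d$.
- Otherwise $T$ is the cap and $t\ge C_dr$, or $T$ is a core and $t\ge C_dR$. Then $\mathcal B(x,t)$ contains a ball of radius $t/2$ centered in the outer part of the block, and the first case applies to that ball.

This proves Assumption 2 for all $c_0$ small enough in terms of $d$.

Now let $t\le w_n\le H/M$. For $M$ large, $t<c'H$ and $t<\theta/2$. By (16) and $\tau\le\theta/2$,
$$\mathbb P_{\mathbf X}\big(\{|\eta_\omega-\theta|\le t\}\setminus\mathcal C\big)\le C't^{d/\beta}\le C't^\alpha.\tag{17}$$
The cores count in Assumption 4 only when $t\ge c_3\delta$. Their mass is at most $2^d\mu\le2^d\delta^\alpha$, which is then at most $C't^\alpha$. So Assumption 4 holds for $C_0$ large.

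*Step 5: reduction to testing.* Let $O=\{x\in A\setminus\mathcal C:\eta_\omega\le\theta-c_3\delta\}$. This set does not depend on $\omega$. Its complement in $A$ is covered by the cores, the cap, and the set in (17) with $t=c_3\delta$. Therefore
$$\bar D:=b^2\pi+\mathbb P_{\mathbf X}(O^c)\le C'(q+\mu+r^d+\delta^{d/\beta})\le C'\mathsf D.$$
For any set $S$, put $e_\omega(S)=\mathbb P_{\mathbf X}((S\triangle S^*_\omega)\cap\mathcal C)$ and $y=\mathbb P_{\mathbf X}(S\cap O)$. Since $e_\omega(S)\le\bar D$, identity (2) gives
$$\theta^*-F(S)\ge c_3\delta\,\frac{e_\omega(S)+y}{\bar D+y}\ge\frac{c_3\delta}{\bar D}\,e_\omega(S).\tag{18}$$

Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. On $A$, the two regression functions differ only on two cores, of total mass at most $h^d$. Their values there are $\theta\pm c_3\delta\in[\theta/2,1/2]$. The unlabeled sample has the same law under both. So the Kullback–Leibler divergence between the two laws of the data is at most
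$$16c_3^2\,nh^d\delta^2/\theta=16c_3^2\,n\delta^{1/\kappa}/\theta\le16c_3^2/c_2\le1/2,$$
by (14) and for $c_3$ small. By Pinsker's inequality, the total variation distance is at most $1/2$.

For any $S$, the contributions of the $j$th pair of cores to $e_\omega(S)$ and $e_{\omega'}(S)$ add up to the mass of that pair. For a data-dependent $\hat S$, the two expected contributions therefore add up to at least half of this mass. Summing over $j$ and averaging over $\omega$, we obtain
$$\max_\omega\mathbf E_\omega e_\omega(\hat S)\ge\mathbb P_{\mathbf X}(\mathcal C)/4\ge\mu/12.$$
With (18), this gives the required lower bound $c'\delta\mu/\mathsf D$.

*Step 6: the case $p>M^{-2}$.* Here $\rho(n,p)\le M^2n^{-\gamma}$, so a bound of order $n^{-\gamma}$ suffices. Take $\delta=c_4\psi$ and $\mu=c_4^{d/\beta}\psi^\alpha$ for a small constant $c_4$. Define $h,R,\mathcal C,A_2,\Phi_\omega$ as before, and set
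$$A_1=A_3=[0,1]^d,\qquad f_1=f_3=1,\qquad f_2=\theta+\Phi_\omega,$$
where $\theta$ is the positive root of
$$2(1-\theta)+c_3\delta|\mathcal C|/2=b^2\theta(2+\theta|A_2|).$$
For $n\ge n_0$, this root lies in a compact subinterval of $(0,1)$ that depends only on $b$. Dilate the cutoff $\chi$ and the distances between the blocks by a large constant, so that Assumption 1 holds.

Then $\theta^*=\theta$ and $\pi\ge2/3$. Assumption 2 holds as before. Assumption 4 holds because, for $n\ge n_0$, only the cores contribute to it. The divergence between neighboring hypotheses is at most $Cc_3^2n\delta^{1/\kappa}\le1/2$.

Finally, $D(S)\le1+b^2$, so (2) gives $\mathcal E_b(\hat g)\ge c_3\delta\,e_\omega(\hat S)$. The argument of Step 5 yields the lower bound $c_3\delta\mu/12$, which is of order $n^{-\gamma}$. □
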